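# Link Width and Tractability of Aggregate Group-by Queries over Finite Semirings of Prime-power Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctive queries with nested semiring aggregation are tractable when they have bounded project-connex width, a measure that ignores the semirings. We determine how much of this condition is needed for a large family of finite semirings. Fix a finite set with a multiplication and a finite sequence of semiring additions whose periods are powers of one prime. The condition on periods holds, for instance, when all the semirings are naturally ordered.

We define *link width*, a measure between tree-width and project-connex tree-width. It counts disjoint paths between two aggregation levels, but only when the additions along the way violate an absorption law. Numeric queries (those without free variables) of bounded link width can be evaluated in polynomial time in combined complexity. Conversely, every recursively enumerable class of self-join-free numeric queries of bounded arity and unbounded link width is W[1]-hard under randomized Turing reductions. The reductions are deterministic if all periods are 1.

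For two projections, the boundary is either tree-width or project-connex tree-width, and one identity in two variables decides which. For three projections it can be neither.

## 1 Introduction

An aggregate group-by query joins annotated relations using a multiplication $\otimes$, and then applies a sequence of projections, each with its own addition [1, 17]. Figueira and Freire [15] call a tree decomposition *project-connex* if the sets projected onto are the variable sets of nested subtrees. They show that bounded project-connex width gives efficient evaluation over all semirings. For counting answers to conjunctive queries of bounded arity, they deduce from [7, 13] that the condition is also necessary, up to query equivalence and assuming FPT ≠ W[1].

This leaves open where the boundary lies for other additions and deeper nesting. We locate it for self-join-free numeric queries of bounded arity, with any fixed number of projections, over finite semirings whose periods are powers of one prime. The *period* of an addition $\oplus$ is the eventual period of the sequence $1,\ 1\oplus1,\ 1\oplus1\oplus1,\dots$

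**An introductory example.** Let $A_l(x,y)$ say that candidate $x$ for the $l$-th seat of a committee is free on day $y$. We count up to three: annotations lie in $\{0,1,2,3\}$, both $+$ and $\times$ are truncated at 3, and each fact has annotation 1. Consider
$$\pi^{\oplus}_{\varnothing}\ \pi^{+}_{\{x_1,\dots,x_k\}}\ {\Join^{\times}}\{A_1(x_1,y),\dots,A_k(x_k,y)\}.$$
The inner projection counts the common free days of each committee. Every project-connex decomposition has a bag containing $x_1,\dots,x_k$.

For $\oplus=\max$ the query is nevertheless easy, since we can try all sets of at most three days. If $\oplus$ takes the smallest nonzero value, the problem is W[1]-hard. So the boundary depends on the additions. With three projections it also depends on a new feature of the query: Example 5.3 gives two families with the same tree-width and the same groupings, of which only one is tractable.

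**Contributions.** Our main result is the following. Link width is defined in Section 5.

**Theorem 1.1.** *Let $\mathbb K=(K,\otimes,\oplus_1,\dots,\oplus_n)$, where $2\le|K|<\infty$, each $(K,\oplus_i,\otimes)$ is a commutative semiring, and all periods are powers of one prime. Let $\mathcal C$ be a class of numeric queries over $\mathbb K$.*

1. *If $\mathcal C$ has bounded link width, then it can be evaluated in deterministic polynomial time in combined complexity.*
2. *Suppose that $\mathcal C$ is recursively enumerable, self-join-free, of bounded arity and of unbounded link width. Then its evaluation, parameterized by the query, is W[1]-hard under randomized fpt Turing reductions. If all periods are 1, the reductions are deterministic.*

Suppose that Clique has no randomized fpt algorithm. Then, for recursively enumerable self-join-free classes of bounded arity over $\mathbb K$, polynomial time, fixed-parameter tractability and bounded link width all coincide.

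*An algebraic criterion.* We divide sequences of additions into easy and hard ones by a finite test. Link width restricts the query only along the hard ones.

*An evaluation algorithm.* The intermediate relations of a query of bounded link width can be exponentially large. We compute one-sided approximations of them, in orders chosen so that later additions absorb the error. The main step shows that polynomially many assignments behind each small separator suffice to repair the errors that are not absorbed.

*The role of project-connex width.* Corollary 7.2 says for which $\mathbb K$ the boundary is project-connex tree-width, and for which it is tree-width.

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines easy and hard sequences, and Section 5 defines link width. Sections 6 and 7 prove the two parts of Theorem 1.1. Section 8 discusses its restrictions.

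## 2 Related Work

*Nested aggregation.* FAQ [1] and AJAR [17] obtain smaller widths by reordering aggregations without changing the query. Our blocks are essentially the nodes of their expression trees. Our algorithm also applies when the additions do not commute. Kiesel, Totis and Kimmig [18] relax a similar ordering constraint in knowledge compilation when some variables are defined by others.

*Classifications.* Tractable classes of bounded arity are known for Boolean conjunctive queries [16], counting homomorphisms [12], counting answers [7, 13], valued constraints [5], and quantified conjunctive queries specified by their prefixed graphs [6]. Each of these results fixes the aggregations. Dependence on a single semiring has been studied for unrestricted sum-product problems [14] and for updates [9, 26]. To our knowledge, no earlier classification lets both the nested additions and the class of queries vary.

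*Thresholds.* The closest algorithmic result is due to Bonifati et al. [4], who count answers up to a threshold under bounded tree-width, without free-connexity. A fixed threshold is a case of Example 4.3.

*Techniques.* We borrow the following tools:

- spanning sets in dynamic programming [3, 25];
- Ben-Or's interpolation trick;
- Lucas' theorem for counting modulo prime powers [2];
- important separators [8, 20], used to control overlapping regions as in [19];
- the inequality $1\le x^\omega$ for ordered monoids [24].

Our lower bound extends the star gadget of [13, 23].

## 3 Preliminaries

Fix $\mathbb K$ as in Theorem 1.1, and let $p$ be the prime. The additions need not be distinct. They have the same identity $0$, which is the absorbing element of $\otimes$. We write $m\cdot_i a$ for the $\oplus_i$-sum of $m$ copies of $a$, or $ma$ if $i$ is clear. Fix a power $\omega$ of $p$ large enough that
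$$\omega\cdot_i a=(2\omega)\cdot_i a\qquad\text{for all } i \text{ and } a.$$

**Queries.** A *numeric query* over $\mathbb K$ is an expression
$$\gamma=\pi^{\oplus_1}_{\varnothing}\ \pi^{\oplus_2}_{Y_1}\cdots\pi^{\oplus_n}_{Y_1\cup\dots\cup Y_{n-1}}\ {\Join^\otimes}q,$$
where $q$ is a finite set of atoms without constants and $Y_1,\dots,Y_n$ partition its variables. The variables of $Y_i$ have *level* $i$. We allow empty levels, so a class with boundedly many projections can be written over one sequence of additions. The query is *self-join-free* if no relation name occurs twice.

A $K$-annotated database gives each atom $\alpha$ a table $R_\alpha$. This table maps an assignment of the variables of $\alpha$ to the annotation of the resulting fact, or to 0 if the fact is absent. As in [15], the output is empty if $q$ has no homomorphism to the database. Otherwise it is
$$\bigoplus\nolimits^{(1)}_{Y_1}\cdots\bigoplus\nolimits^{(n)}_{Y_n}\ \bigotimes_{\alpha\in q}R_\alpha,$$
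where the $i$-th sum uses $\oplus_i$ and ranges over the assignments of $Y_i$.

**Graphs.** The graph $G$ of a query joins two variables if they share an atom. We write $\mathrm{tw}(\gamma)$ for its tree-width, and $N(W)$ for the set of vertices outside $W$ with a neighbour in $W$.

Let $v,v'$ be distinct vertices. A set $S$ separating them, and containing neither, is *important* if it is inclusion-minimal and no separator of size at most $|S|$ leaves $v$ in a component strictly containing its component in $G-S$. There are at most $4^b$ important separators of size at most $b$ ([8, 20]; see [10, Chapter 8]).

## 4 Easy and Hard Sequences of Additions

A word over $\{1,\dots,n\}$ denotes a sequence of additions, outermost first. An $\oplus_i$-sum can tell whether a summand $\omega\cdot_i b$ is present, but not how often it occurs. The next definition follows the effect of such a summand outwards.

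**Definition 4.1.** Let $w=i_1\dots i_r$ be nonempty. A *$w$-step* is a pair $(P(0),P(\omega\cdot_{i_s}b))$, where $1\le s\le r$, $\ a_1,\dots,a_s,b\in K$, and
$$P(x)=a_1\oplus_{i_1}\bigl(a_2\oplus_{i_2}(\cdots(a_s\oplus_{i_s}x)\cdots)\bigr).$$
Let $\preceq_w$ be the reflexive and transitive closure of the set of $w$-steps. The word $iw$ is *easy* if every $w$-step $(c,d)$ satisfies
$$c\oplus_i(\omega\cdot_i d)=d\oplus_i(\omega\cdot_i d).\tag{1}$$
Otherwise it is *hard*.

Equation (1) says that one $c$ goes unnoticed among many copies of $d$.

A preorder $\preceq$ on $K$ is *multiplicative* if $c\preceq d$ implies $a\otimes c\preceq a\otimes d$. It is *$i$-closed* if $c\preceq d$ implies $a\oplus_i c\preceq a\oplus_i d$, and moreover $0\preceq\omega\cdot_i b$ for all $b$. Both properties pass to the transitive closure of a nonempty union of preorders.

**Lemma 4.2.**

1. *Each $\preceq_w$ is multiplicative. The preorders $\preceq_i$ and $\preceq_{iw}$ are $i$-closed, and the latter contains $\preceq_w$.*
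2. *The preorder $\preceq_i$ is antisymmetric.*
3. *Let $\preceq$ be multiplicative and $i$-closed, and write $c\approx d$ for $c\preceq d\preceq c$. With $\oplus=\oplus_i$, define*
$$c\sqsubseteq d\quad\Longleftrightarrow\quad c\oplus\omega d\approx d\oplus\omega d.$$
*Then $\sqsubseteq$ is a multiplicative preorder. It contains $\preceq$, and it contains $\preceq_w$ whenever $iw$ is easy.*

*Proof.* (1) By distributivity, multiplying a step by a constant gives a step. Adding a constant with the outermost addition only changes $a_1$. Taking $a_1=0$ gives the remaining assertions.

(2) We have $c\preceq_i d$ exactly when $d=c\oplus e$ for some idempotent $e$. If also $c=d\oplus e'$, then $c=c\oplus e\oplus e'$. Hence $d=c\oplus e=c$.

(3) The relation $\approx$ is a congruence for $\oplus$ and $\otimes$, so $\sqsubseteq$ is multiplicative. It is clearly reflexive. Suppose that $c\sqsubseteq d\sqsubseteq e$. Using $d\sqsubseteq e$ repeatedly gives $\omega d\oplus\omega e\approx\omega e$. Therefore
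$$c\oplus\omega e\approx c\oplus\omega d\oplus\omega e\approx d\oplus\omega d\oplus\omega e\approx d\oplus\omega e\approx e\oplus\omega e,$$
which proves transitivity. If $iw$ is easy, then $\sqsubseteq$ contains all $w$-steps and hence $\preceq_w$. Finally, $c\preceq d$ implies
$$c\oplus\omega d\ \preceq\ d\oplus\omega d\ \preceq\ d\oplus\omega d\oplus\omega c\ \preceq\ c\oplus2\omega d=c\oplus\omega d,$$
where the last inequality replaces $\omega-1$ copies of $c$ by $d$. ∎

**Examples.** Here we write words as tuples of additions.

**Example 4.3 (Thresholds).** Take $K=\{0,\dots,m\}$ with truncated $\times$, and the additions $\max$ and truncated $+$. Every step satisfies $c\le d$. This gives (1) for $\max$. It also gives (1) for $+$, because $\omega d=m$ unless $d=0$. So all words are easy. On the other hand, let $\min$ take the smallest nonzero argument. For $m\ge2$ the word $(\min,+)$ is hard, as the step $(1,m)$ shows.

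**Example 4.4 (Parity).** If $\oplus_j$ makes $K$ a ring, then $\omega\cdot_j b=0$, so every word $ij$ is easy. On $\{0,1\}$, the word $(\vee,\mathrm{xor})$ is therefore easy. The word $(\mathrm{xor},\vee)$ is hard, as the step $(0,1)$ shows.

**Example 4.5 (Three additions).** On $\{0,1,2,3\}$, let $\sqcup$ be the join of the lattice with bottom 0, top 3, and incomparable elements 1 and 2. Truncated multiplication distributes over $\sqcup$. The word $(\sqcup,+)$ is easy, because every nontrivial $+$-step ends in 3. The word $(+,\max)$ is easy too. But $(\sqcup,+,\max)$ is hard, because $(1,2)$ is a $(+,\max)$-step and $1\sqcup2\ne2$.

## 5 Link Width of Aggregate Queries

The *blocks* of a query are sets of variables, defined recursively. Each connected component of $G$ is a block. The *level* of a block $B$ is the least level of its variables, and $Y_B$ is the set of its variables of that level. The components of $G[B\setminus Y_B]$ are again blocks, called the *children* of $B$.

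For blocks $C\subseteq A$, let $w(A,C)$ list the levels of the blocks from $A$ down to $C$, both included. If $C\ne A$, let $\lambda(A,C)$ be the largest number of vertex-disjoint paths in $G[A\setminus C]$ from $Y_A$ to $N(C)$. A path may consist of a single vertex.

**Definition 5.1.** The *link width* of $\gamma$ is the maximum of $\mathrm{tw}(\gamma)$ and of the numbers $\lambda(A,C)$ for which $w(A,C)$ is hard.

By the augmented-query characterization in [15], the *project-connex tree-width* $\mathrm{ptw}(\gamma)$ is the tree-width of $G$ after $N(C)$ has been made a clique for each block $C$.

**Proposition 5.2.** *A class of queries over $\mathbb K$ has bounded project-connex tree-width if and only if its tree-width and all its numbers $\lambda(A,C)$ are bounded.*

*Proof.* Each vertex of $N(C)$ lies in $Y_A$ for some block $A\supsetneq C$. Hence
$$\lambda(A,C)\le|N(C)|\le\sum_{A'\supsetneq C}\lambda(A',C),$$
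and the sum has fewer than $n$ terms. Both $\mathrm{tw}(\gamma)$ and $|N(C)|-1$ are at most $\mathrm{ptw}(\gamma)$.

Conversely, take a tree decomposition of $G$ and add $N(C)$ to every bag that meets $C$, for all blocks $C$ simultaneously. Blocks are connected, so this is a tree decomposition of the augmented graph. Its width is bounded because each variable lies in at most $n$ blocks. ∎

**Example 5.3.** Use the additions $(\sqcup,+,\max)$ of Example 4.5. Put $x_1,\dots,x_k$ at level 1, $y_1,\dots,y_k$ at level 2, and $z$ at level 3. Consider
$$q_k=\{R_l(x_l,y_l),\,S_l(y_l,z):l\le k\},\qquad q'_k=\{R_l(x_l,y_1),\,S_l(y_l,z):l\le k\}.$$
Both graphs are trees. Both have the same blocks $A\supset B\supset C=\{z\}$, with $N(B)=\{x_1,\dots,x_k\}$ and $N(C)=\{y_1,\dots,y_k\}$. The only hard word is $w(A,C)$. We have $\lambda(A,C)=k$ for $q_k$ and $\lambda(A,C)=1$ for $q'_k$. By Theorem 1.1, the first family is W[1]-hard and the second is in polynomial time.

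## 6 Evaluation of Aggregate Queries

We now prove Theorem 1.1(1). Polynomials in this section may depend on $\mathbb K$, on a bound $k$ on the tree-width, and on a second constant $b$.

We treat a block $B$ as an input in its own right. It comes with the set $q_B$ of atoms meeting $B$, their tables, and a nonempty finite domain for each variable in $B\cup N(B)$. The letter $\sigma$ ranges over assignments of $N(B)$, and $\tau$ over assignments of $Y_B$. If $B$ has level $i$, define
$$\mathrm{val}_B(\sigma)=\bigoplus\nolimits^{(i)}_{\tau}u_B(\sigma,\tau),\qquad u_B=\bigotimes_{\alpha}R_\alpha\otimes\bigotimes_{B'}\mathrm{val}_{B'}.\tag{2}$$
Here $B'$ ranges over the children of $B$, and $\alpha$ over the atoms of $q_B$ that meet no child. By distributivity, the value of the query is the product of its nullary atoms and of $\mathrm{val}_B$ over the components $B$ of $G$.

### Networks

Let $m$ be the number of atoms. Fix a field $\mathbb F$ of characteristic $p$ with $m<|\mathbb F|\le pm$.

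We consider functions of an *input* $\xi=(\xi_v)_{v\in B\cup N(B)}$, where each $\xi_v$ ranges over an explicitly given nonempty set. A bounded number of assignments can be packed into one input, variable by variable. A *network over $B$* consists of a finite set of *hidden values* for each $v\in B$, and an $\mathbb F$-valued table $F_\alpha$ for each $\alpha\in q_B$. It defines the function
$$F(\xi)=\sum_{\eta}\ \prod_{\alpha\in q_B}F_\alpha(\xi|_\alpha,\eta|_\alpha),$$
where $\eta$ ranges over all choices of hidden values.

A function into a set of constant size is *represented* by giving a network for the indicator of each of its values. We write $[\,\cdot\,]$ for indicators.

**Lemma 6.1.** *The following can be computed in polynomial time.*

1. *Networks for a product of functions of single variables, a linear combination of networks, and a product of two networks. Likewise, networks obtained by fixing input coordinates, or by summing over input coordinates located in $B$.*
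2. *A representation of any function of boundedly many represented functions.*
3. *A representation of $|\{\tau:f(\xi,\tau)=1\}|\bmod\omega$, given one of $f$.*
4. *A representation over $B$ of $\bigotimes_\alpha R_\alpha\otimes\bigotimes_{B'}f_{B'}$, with indices as in (2), given a represented $K$-valued function $f_{B'}$ over each child $B'$.*

*Proof.* (1) Functions of single variables are multiplied into the tables, and fixed coordinates are substituted into them. Coordinates to be summed become hidden. For a product, take pairs of hidden values. For a linear combination, take disjoint unions of the hidden sets, and let each atom require that its variables in $B$ choose the same summand. Since $B$ is connected, they all do.

(2) Each indicator is a bounded sum of bounded products of indicators.

(3) Order assignments lexicographically. By distinguishing the first variable at which they differ, $[\tau<\tau']$ is a sum of products of functions of single variables. Let $M$ be the cardinality in question. For $j<\omega$, item (1) gives a network for
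$$\binom Mj=\sum_{\tau_1<\dots<\tau_j}\ \prod_{l\le j}[f(\xi,\tau_l)=1],$$
read in $\mathbb F$. By Lucas' theorem, these values determine $M\bmod\omega$. They lie in $\mathbb F_p$, so their indicators have the form $1-(F-a)^{p-1}$. Now apply (2).

(4) For $\theta\in\mathbb F^K$, replace each factor $f$ by $\sum_c\theta_c[f=c]$. Different factors use disjoint sets of atoms and hidden variables, so the product of the replacements is a network of polynomial size. Its value is $\prod_c\theta_c^{n_c}$, where $n_c\le m$ counts the factors equal to $c$.

Let $\theta$ range over $S^K$, for a set $S\subseteq\mathbb F$ of size $m+1$. Vandermonde matrices are invertible, so every $\mathbb F$-valued function of $(n_c)_{c\in K}$ is a linear combination of these $(m+1)^{|K|}$ networks. The required indicators are such functions. ∎

**Lemma 6.2.** *Let $F$ be a network.*

1. *In polynomial time we can find an input on which $F$ is nonzero, or report that there is none.*
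2. *Split the input coordinates into two groups and view $F$ as a matrix. We can find rows forming a basis of its row space in time polynomial in its rank and in the size of the network.*

*Proof.* (1) Take a binary tree decomposition of bounded width with an empty root bag, and assign each atom to a bag containing it. At a node, consider the variables that occur below it but not in its bag. A partial input on these variables gives a vector indexed by the input and hidden values of the bag: multiply the tables assigned at or below the node, and sum over the hidden values of these variables.

The vectors have polynomial dimension. Once the inputs of the newly forgotten variables are fixed, they depend multilinearly on the vectors of the children. So we proceed upwards and keep only partial inputs whose vectors form a basis of the span. At the root the vectors are values of $F$. The same procedure evaluates $F$ on a given input.

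(2) Maintain rows $I$ and columns $J$, initially empty, such that $F[I,J]$ is invertible. Lemma 6.1 gives a network for
$$F(r,c)-F[r,J]\,F[I,J]^{-1}F[I,c].$$
If this function is zero, the rows in $I$ form a basis. Otherwise, find a nonzero entry by (1) and add its row and column. The submatrix stays invertible, so the number of rounds is the rank. ∎

### Approximating from Below

Let $\preceq$ be a preorder. A *$\preceq$-scheme* for a $K$-valued function $f(\xi)$ is a represented function $g(\xi,\zeta)$, with extra input coordinates $\zeta$ located in $B$, such that for every $\xi$:

- $g(\xi,\zeta)\preceq f(\xi)$ for all $\zeta$;
- $f(\xi)\preceq g(\xi,\zeta)$ for some $\zeta$.

We write $\zeta_0$ for an arbitrary fixed value of $\zeta$. A scheme remains one if the preorder is enlarged. If $\preceq$ is multiplicative, Lemma 6.1(4) turns $\preceq$-schemes for the children of $B$ into a $\preceq$-scheme for $u_B$.

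From now on, $i$ is the level of $B$, $\oplus=\oplus_i$, and $t=\omega|K|$.

**Lemma 6.3.** *Let $\preceq$ be multiplicative and $i$-closed. From a $\preceq$-scheme $g$ for $u(\sigma,\tau)$, we can compute one for $\bigoplus_\tau u(\sigma,\tau)$ in polynomial time.*

*Proof.* The new extra input is a list $(\tau_1,\zeta_1),\dots,(\tau_t,\zeta_t)$. Let $S=\{\tau_1,\dots,\tau_t\}$. For $\tau\in S$, let $\zeta_\tau$ be the partner of its first occurrence. Let $n_c$ count the $\tau\notin S$ with $g(\sigma,\tau,\zeta_0)=c$. The new scheme is
$$\bigoplus_{\tau\in S}g(\sigma,\tau,\zeta_\tau)\ \oplus\ \bigoplus_{c\in K}(n_c\bmod\omega)\,c.\tag{3}$$
Lemma 6.1 gives a representation of it. Since $0\preceq\omega c$ and $g\preceq u$, the value (3) is always $\preceq\bigoplus_\tau u(\sigma,\tau)$.

Now fix $\sigma$. For each $d\in K$, put into $S$ exactly $\omega$ assignments $\tau$ with $u(\sigma,\tau)=d$, or all of them if there are fewer. Choose $\zeta_\tau$ with $g(\sigma,\tau,\zeta_\tau)\approx u(\sigma,\tau)$, and let $s=\bigoplus_{\tau\in S}u(\sigma,\tau)$.

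Take $\tau\notin S$, and put $d=u(\sigma,\tau)$ and $c=g(\sigma,\tau,\zeta_0)$. The sum $s$ contains $\omega$ copies of $d$, so $s=s\oplus\omega d$. As $c\preceq d$, Lemma 4.2(3) gives $s\oplus c\approx s\oplus d$. It follows that $s\oplus\omega c\approx s$.

Up to $\approx$, the last relation lets us remove the reductions modulo $\omega$ from (3). The preceding one then lets us replace each summand outside $S$ by its true value. ∎

### Regions and Lists

A *$b$-region* of $B$ is a nonempty connected set $W\subseteq B$ with $|N(W)|\le b$. All $b$-regions can be found in polynomial time by trying each possible $N(W)$. Below, *maximal* means maximal under inclusion among $b$-regions.

**Lemma 6.4.** *Each variable lies in at most $4^b$ maximal regions. Each maximal region meets at most $b4^b$ others.*

*Proof.* Add a vertex $v'$ adjacent to all of $N(B)$, and let $v\in B$. If a set of at most $b$ vertices separates $v$ from $v'$, then the component of $v$ is a $b$-region. So if $W\ni v$ is maximal, $N(W)$ is an important separator, and it determines $W$. This proves the first claim.

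A maximal region $W'\ne W$ that meets $W$ is connected and not contained in $W$. It therefore contains a vertex of $N(W)$, which proves the second claim. ∎

Suppose that each maximal region $W$ has a list $T_W$ of distinct assignments of $W\cap Y_B$. Call $\tau$ *listed* if $\tau|_W\in T_W$ for every $W$.

The indicator of being listed has a network of size polynomial in the input and the lists. Each variable of $W$ holds a hidden entry of $T_W$. The atoms check that these entries agree with each other and with $\tau$. This works because $W$ is connected and each variable holds at most $4^b$ entries.

**Lemma 6.5.** *Let $\sqsubseteq$ be a preorder. Given a $\sqsubseteq$-scheme $g$ for $u_B$, we can compute lists $T_W$ in polynomial time with the following property. For every $\sigma$ and every unlisted $\tau$, there is $d\sqsupseteq u_B(\sigma,\tau)$ such that $u_B(\sigma,\tau')=d$ for at least $\omega$ listed assignments $\tau'$.*

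*Proof.* Put
$$L_c(\sigma)=\{\tau:c\sqsubseteq u_B(\sigma,\tau)\}=\{\tau:\exists\zeta\ \ c\sqsubseteq g(\sigma,\tau,\zeta)\}.$$
Colour the maximal regions with $b4^b+1$ colours so that intersecting regions get different colours. We choose the lists one at a time, in order of colour, and maintain this invariant:

> For all $c$, $\sigma$ and $1\le j\le t$: if $|L_c(\sigma)|\ge j$, then at least $j$ members of $L_c(\sigma)$ respect all lists chosen so far.

To treat $W$, consider for each $c$ and $j$ the indicator $F_{c,j}(\sigma,\tau_1,\zeta_1,\dots,\tau_j,\zeta_j)$ of two conditions:

- (a) the $\tau_l$ are distinct, and $c\sqsubseteq g(\sigma,\tau_l,\zeta_l)$ for all $l$;
- (b) every $\tau_l$ respects the lists chosen so far.

View $F_{c,j}$ as a matrix whose rows are indexed by the input coordinates at variables of $W$. Compute a row basis by Lemma 6.2. Let $T_W$ consist of all restrictions $\tau_l|_W$ that occur in the basis rows, over all $c$ and $j$.

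A column with a nonzero entry has a nonzero entry in some basis row. Since $\sigma$ is part of the column index, the invariant is preserved.

We next bound the ranks. Condition (a) has a network of polynomial size that does not depend on the lists. Every atom meeting $W$ lies within $W\cup N(W)$. Once the input and hidden values on $N(W)$ are fixed, this network splits into a function of the row times a function of the column. Since $|N(W)|\le b$, its rank is at most a fixed polynomial $\rho$.

Condition (b) is the entrywise product of the matrices $[\tau_l|_{W'}\in T_{W'}]$. Such a matrix has rank at most $|T_{W'}|$, and rank at most 1 if $W'\cap W=\varnothing$. Rank is submultiplicative under entrywise products. Hence
$$\operatorname{rank}F_{c,j}\le\rho\,M^{\,tb4^b},$$
where $M\ge1$ bounds the lengths of the lists of *earlier colours*. The length of $T_W$ is at most $|K|t^2$ times this bound. There are boundedly many colours, so all ranks, list lengths and running times are polynomial.

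Finally, let $\tau$ be unlisted and $c=u_B(\sigma,\tau)$. If $|L_c(\sigma)|\le t$, the invariant would make all its members listed, including $\tau$. So $L_c(\sigma)$ has at least $t=\omega|K|$ listed members, and $\omega$ of them have the same value. ∎

### The Algorithm

Call a block $C\subseteq B$ *exposed* if it lies in no $b$-region of $B$.

**Proposition 6.6.** *Fix $k$ and $b$. Suppose that:*

- *the graph of $q_B$ has tree-width at most $k$;*
- *$\lambda(A,C)\le b$ for all blocks $C\subsetneq A\subseteq B$ with $w(A,C)$ hard;*
- *$\preceq$ is a multiplicative preorder containing $\preceq_{w(B,C)}$ for every exposed $C$.*

*Then a $\preceq$-scheme for $\mathrm{val}_B$ can be computed in polynomial time.*

*Proof.* We use downward induction on the level $i$ of $B$, for all $k$ and $b$ simultaneously.

Let $\preceq^*$ be the transitive closure of the union of $\preceq_i$ and all $\preceq_{w(B,C)}$ with $C$ exposed. It is multiplicative and $i$-closed. Let $\approx$ and $\sqsubseteq$ be derived from $\preceq^*$ as in Lemma 4.2(3). If an exposed block $C$ lies in a child $B'$, then
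$${\preceq_{w(B',C)}}\ \subseteq\ {\preceq^*}\ \subseteq\ {\sqsubseteq}.\tag{4}$$

*Step 1: a $\sqsubseteq$-scheme for $u_B$.* We check the induction hypothesis for each child $B'$, with $\sqsubseteq$ and $2b$. Let $C\subseteq B'$ be a block. If $C$ is exposed in $B$ or $w(B,C)$ is easy, then $\sqsubseteq$ contains $\preceq_{w(B',C)}$, by (4) or Lemma 4.2(3).

Otherwise $C$ lies in a $b$-region $W$ of $B$, and $\lambda(B,C)\le b$. By Menger's theorem, some set $S\subseteq B\setminus C$ of size at most $b$ meets every path in $G[B]$ from $C$ to $Y_B$. The component of $W\setminus S$ containing $C$ avoids $Y_B$, so it lies in $B'$. Its neighbours lie in $N(W)\cup S$. It is therefore a $2b$-region of $B'$.

Induction and Lemma 6.1(4) now give a $\sqsubseteq$-scheme $g$ for $u_B$.

*Step 2: only listed summands need more accuracy.* Compute the lists of Lemma 6.5. Some $\tau$ is listed, so no list is empty. Define
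$$u'(\sigma,\tau)=\begin{cases}u_B(\sigma,\tau)&\text{if $\tau$ is listed,}\\ g(\sigma,\tau,\zeta_0)&\text{otherwise.}\end{cases}$$
Fix $\sigma$, and let $s$ be the sum of $u_B(\sigma,\tau)$ over the listed $\tau$. For an unlisted $\tau$, take $d$ from Lemma 6.5. Then $s=s\oplus\omega d$ and $u'(\sigma,\tau)\sqsubseteq u_B(\sigma,\tau)\sqsubseteq d$. Hence
$$s\oplus u'(\sigma,\tau)\approx s\oplus d\approx s\oplus u_B(\sigma,\tau).$$
Replacing the unlisted summands one at a time gives
$$\bigoplus_\tau u'(\sigma,\tau)\approx\mathrm{val}_B(\sigma).\tag{5}$$

*Step 3: a $\preceq^*$-scheme for $u'$.* For each $y\in Y_B$ that lies in a maximal region, choose one such region $W(y)$. In every atom, replace $y$ by a new variable $x_{W(y)}$ of level $i$ with domain $T_{W(y)}$. The tables read the value of $y$ from this variable.

This gives a block $\widehat B$. Its children are the children of $B$, with the same induced graphs. A listed $\tau$ determines an assignment $\widehat\tau$ with $u_{\widehat B}(\sigma,\widehat\tau)=u_B(\sigma,\tau)$.

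The new graph has tree-width less than $(k+1)(4^b+1)$. To see this, add $x_W$ to every bag that meets $W$, and then delete the replaced variables.

Let $C$ be a block inside a child $B'$ that is not exposed in $B$, and let $W\supseteq C$ be a maximal region. Consider the component of $W\cap B'$ containing $C$. Its old neighbours lie in $N(W)\cup(W\cap Y_B)$. Those in $W\cap Y_B$ have been replaced by variables $x_{W'}$ with $W'$ meeting $W$. By Lemma 6.4, the component now has at most $b'=b+b4^b+1$ neighbours.

Together with (4), this lets us apply induction to the children of $\widehat B$, with $\preceq^*$ and $b'$. We obtain a $\preceq^*$-scheme $\widehat g$ for $u_{\widehat B}$.

We transfer its networks back to $B$. Each variable of $W$ holds, as hidden data, an entry of $T_W$ and a hidden value of $x_W$, if that variable exists. The atoms check that the data agree within $W$ and that the entries agree with $\tau$. Each atom can then evaluate the table of its counterpart over $\widehat B$. This gives networks for
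$$[\tau\text{ is listed and }\widehat g(\sigma,\widehat\tau,\zeta)=c].$$
Using $g(\sigma,\tau,\zeta_0)$ on the unlisted assignments completes a $\preceq^*$-scheme for $u'$.

*Step 4: summation.* Lemma 6.3 and (5) give a $\preceq^*$-scheme for $\mathrm{val}_B$. If $B$ is exposed, then ${\preceq^*}\subseteq{\preceq}$ and we are done.

Otherwise $|N(B)|\le b$, no block is exposed, and ${\preceq^*}={\preceq_i}$. For each of the polynomially many $\sigma$, use Lemma 6.2(1) to determine which values the scheme takes. By Lemma 4.2(2), $\mathrm{val}_B(\sigma)$ is the unique greatest one. Lemma 6.1(1) turns the resulting table into a representation of $\mathrm{val}_B$, which is a scheme for every preorder.

Each call makes two recursive calls per child, on inputs of polynomial size. The recursion has depth at most $n$, so the total time is polynomial. ∎

*Proof of Theorem 1.1(1).* Bounded tree-width lets us test in polynomial time whether the output is empty [11]. It also bounds the number of distinct variables in an atom, so all tables have polynomial size. A component $B$ of $G$ has $N(B)=\varnothing$, so none of its blocks is exposed. Proposition 6.6, with equality as the preorder, computes $\mathrm{val}_B$. ∎

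## 7 The Case of Unbounded Link Width

A *constraint instance* has unknowns $z_1,\dots,z_k$ over a finite set $\Delta$, and a list $\Phi$ of forbidden patterns of the form "$z_l=a$ and $z_{l'}=a'$". We allow $l=l'$. A *solution* is an assignment that matches no pattern.

**Lemma 7.1.** *Let $\gamma$ be self-join-free and of bounded arity. Suppose that $w(A,C)=iw$ is hard and $\lambda(A,C)\ge k$. Let $(c,d)$ be a $w$-step violating (1). Given a constraint instance with $k$ unknowns, we can build in polynomial time a database on which $\gamma$ has value*
$$(M\cdot_i c)\ \oplus_i\ \bigl((|\Delta|^k-M)\cdot_i d\bigr),\tag{6}$$
*where $M$ is the number of solutions.*

*Proof.* Let $A\supset B_1\supset\dots\supset B_r=C$ be the chain of blocks, with $B_j$ of level $i_j$. Write $(c,d)=(P(0),P(e))$, with $s$, $a_1,\dots,a_s$ and $e=\omega\cdot_{i_s}b$ as in Definition 4.1. By shortening the given paths, we get $k$ disjoint paths in $G[A\setminus B_s]$ from $Y_A$ to $N(B_s)$.

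The value of each query variable will be a tuple, possibly empty, of the following coordinates:

- the variables on the $l$-th path carry $z_l\in\Delta$;
- for $j<s$, the variables of $B_j$ carry $h_j\in\{0,1\}$;
- the variables of $B_s$ carry $h_s\in\{0\}\cup\Phi$.

The relation of an atom contains the assignments in which its variables agree on common coordinates. An atom meeting $B_s$ sees all the $h_j$, and imposes two further conditions:

- $h_j=0$ implies $h_{j+1}=0$;
- if $h_s$ is a pattern, then it agrees with each coordinate $z_l$ that it mentions and that the atom sees.

All annotations are 1, except on one chosen atom meeting $B_s$. There the annotation is $a_j$ if $j$ is the first index with $h_j=0$, and $e$ if there is no such index. The database has polynomial size because the arity and $n$ are bounded.

Each coordinate is carried by a connected set, and each $z_l$ is seen by an atom meeting $B_s$. So homomorphisms correspond bijectively to tuples $(\bar z,h_1,\dots,h_s)$ that satisfy the first condition and in which $h_s$ is 0 or a pattern matched by $\bar z$.

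The least level carrying $z_l$ is $i$, and the least level carrying $h_j$ is $i_j$. The query therefore sums over $\bar z$ with $\oplus_i$, and over $h_j$ with $\oplus_{i_j}$. If $\bar z$ matches $\nu$ patterns, its contribution is $P(\nu\cdot_{i_s}e)$. As $e$ is $\oplus_{i_s}$-idempotent, this is $c$ for $\nu=0$ and $d$ otherwise. ∎

*Proof of Theorem 1.1(2).* Grohe [16] shows that evaluation is W[1]-hard for every recursively enumerable class of Boolean conjunctive queries of bounded arity whose cores have unbounded tree-width. Self-join-free queries are cores. So if $\mathcal C$ has unbounded tree-width, testing the output for emptiness is already hard.

Otherwise, the numbers $\lambda(A,C)$ with hard words are unbounded. Given a graph with vertex set $V$ and a number $k$, enumerate $\mathcal C$ until Lemma 7.1 applies. Express $k$-Clique as a constraint instance. By adding forbidden values to $\Delta$, we may assume that every instance we use has at least $\omega$ non-solutions. Write $\oplus=\oplus_i$ and $L=|\Delta|^k$. For $M=0$, the value (6) is $Ld$.

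Suppose first that $\oplus$ has period 1. If $M\ge1$ and (6) equals $Ld$, then $Mc\oplus\omega d=\omega d$. Iterating gives $\omega c\oplus\omega d=\omega d$. Hence
$$c\oplus\omega d=(\omega+1)c\oplus\omega d=\omega d=d\oplus\omega d,$$
contrary to the choice of $(c,d)$. So one evaluation decides $k$-Clique.

For an arbitrary period, (6) still differs from $Ld$ when $M=1$. Indeed, adding further copies of $d$ to the equation $c\oplus(L-1)d=d\oplus(L-1)d$ would give (1).

It remains to make a solution unique. Give each pair $(l,v)\in\{1,\dots,k\}\times V$ an independent uniform weight in $\{1,\dots,2k|V|\}$. By the isolation lemma [21], if a solution exists, then the solution of minimum weight is unique with probability at least $1/2$.

For each possible total weight, form the constraint instance in which $z_l$ also records the weight of the first $l$ choices, and $z_k$ must record that total. There are polynomially many such instances, each of polynomial size. Accept if one of them gives a value different from $Ld$. This never accepts a graph without a $k$-clique, and accepts a graph with one with probability at least $1/2$. ∎

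**Corollary 7.2.** *Assume that Clique has no randomized fpt algorithm. Let $\mathbb K$ be as in Theorem 1.1, and consider recursively enumerable self-join-free classes of numeric queries over $\mathbb K$ of bounded arity.*

1. *The tractable classes are exactly those of bounded tree-width if and only if no strictly increasing word is hard.*
2. *They are exactly those of bounded project-connex tree-width if and only if every word $ij$ with $i<j$ is hard.*
3. *For $n=2$, case (1) holds if $\mathbb K$ satisfies the following identity in $a$ and $b$, and case (2) holds otherwise:*
$$a\oplus_1(\omega\cdot_1 d)=d\oplus_1(\omega\cdot_1 d),\qquad\text{where } d=a\oplus_2(\omega\cdot_2 b).$$

*Proof.* For a strictly increasing word $i\,i_1\dots i_r$, take a path $y_1,\dots,y_r$ with levels $i_1,\dots,i_r$, and attach $k$ leaves of level $i$ to $y_r$. These queries have tree-width 1 and a pair of blocks with this word and $\lambda=k$.

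If the word is hard, this family is intractable. If no such word is hard, link width equals tree-width. This proves (1).

If $ij$ is easy, its family is tractable and has unbounded project-connex tree-width. If every $ij$ with $i<j$ is hard, then so is every longer strictly increasing word, because a $j$-step is also a $jw$-step. Proposition 5.2 then proves (2).

The identity in (3) says that the word $12$ is easy. ∎

## 8 Concluding Remarks

Over the finite semirings considered here, bounded project-connex tree-width consists of bounded tree-width together with one bound on disjoint paths for each sequence of additions. Theorem 1.1 identifies which of these bounds are needed for self-join-free numeric queries of bounded arity.

The upper bound uses the assumption on periods in Lemma 6.1(3). We do not know the classification when two primes are involved. Polynomials modulo composite numbers can be unexpectedly powerful [22], so the boundary may be different there. The algorithm also needs $K$ to be finite, and its exponent grows with the number of projections. Infinite semirings and unbounded nesting are therefore not covered.

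The upper bound allows self-joins. Extending the lower bound to them would require a notion of core that depends on $\mathbb K$.
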